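# INEXACT NEWTON METHOD FOR NCP WITH ADAPTIVE FORCING PARAMETERS AND A DIMENSION-FREE WORK BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an inexact Newton method for complementarity problems with a continuously differentiable uniform P-function. Its forcing parameters follow the rule of An, Mo and Liu. The method converges globally and q-superlinearly, also at degenerate solutions, where the Jacobian smoothing method with this rule can be merely linear. If the Jacobian is Lipschitz continuous and a bound on its norm is known, the residual is reduced from $\beta_0$ to $\varepsilon$ with $O(\kappa^{3/2}\log(2\beta_0/\varepsilon)+\kappa\sqrt h+h)$ function evaluations and products with the Jacobian or its transpose. Here $\kappa$ is a condition number, $h$ measures nonlinearity, and the implied constant is absolute.

*AMS Mathematics Subject Classification (2000):* 65H10; 90C33

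*Key words and phrases:* Nonlinear complementarity problems, inexact Newton method, forcing terms, uniform P-function, complexity

## 1. Introduction

Large nonlinear complementarity problems (NCP) are often solved by Newton-type methods with an iterative inner solver. Forcing parameters decide when that solver stops. An et al. [1] adjust them by comparing the actual and the predicted reduction of the residual, in order to avoid oversolving. Rapajić [20] used this rule in the Jacobian smoothing inexact Newton method of Krejić, Rapajić [12], which builds on Chen et al. [5] and Kanzow, Pieper [9]. Theorem 3.3 of [20] states q-superlinear convergence for uniform P-functions.

Two questions remain. First, the linear model in [20] need not be accurate near a degenerate solution. Example 4.1 shows that the forcing terms may then stay away from zero, so that the theorem fails as stated. Second, a rate for the outer iterations does not bound the work of the inner solver.

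We answer both questions by linearizing only the function $F$ of the problem and keeping the complementarity conditions in the model. With the same forcing rule, we prove global and q-superlinear convergence for every continuously differentiable uniform P-function. For a Lipschitz Jacobian we also bound the total number of function evaluations and Jacobian-vector products by

$$C\Big(\kappa\sqrt{1+\rho/c}\,\log\frac{2\beta_0}{\varepsilon}+\kappa\sqrt h+h\Big),\qquad \kappa=\frac Lc,\quad h=\frac{K\beta_0}{c^2}. \tag{1.1}$$

Here $c$ is the P-constant, $L$ bounds $\|F'\|$, the number $\rho\le L$ makes $F'+\rho I$ positive semidefinite, and $K$ is a Lipschitz constant of $F'$. The constant $C$ is absolute. The method uses $L$ and $\rho$, where $\rho=L$ is always allowed, but it does not use $c$ or $K$.

The factor of the logarithm in (1.1) is $O(\kappa^{3/2})$. For comparison, gradient descent on the squared residual has the factor $\kappa^2$ already for linear equations. The factor $\kappa$ is known under strong monotonicity (Nesterov, Scrimali [18]). Ueda, Yamashita [22] obtained $O(\log(1/\varepsilon))$ Levenberg-Marquardt iterations for uniform P-functions, without counting inner work. The interior point bounds for $P_*$-matrices in Kojima et al. [10] and Ma et al. [13] count linear systems and depend on the dimension. We know of no earlier dimension-free work bound for uniform P-functions with an exponent of $\kappa$ below 2, even in the affine case.

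Several ingredients are known. Inexact solution of the linearized NCP goes back to Pang [19], and the regularized gap function to Fukushima [8]. Taji et al. [21] used that function to globalize Newton's method for strongly monotone problems. Accelerated solution of convexified proximal subproblems appears in Carmon et al. [4], Drusvyatskiy, Paquette [6] and Marumo et al. [14]. Comparison with a point on a hidden convex path is used by Nesterov, Polyak [17] and Fatkhullin et al. [7]. What links these ideas to the P-property is Lemma 2.3, obtained by rescaling the path of Kojima et al. [11].

Section 2 contains the auxiliary results. Section 3 states the algorithm and proves the theorems. Section 4 gives the counterexample and a lower bound.

## 2. Preliminaries

All norms are Euclidean, and $v_+=\max\{v,0\}$ is taken componentwise. Let $F$ be continuously differentiable on an open set containing $R^n_+$. The NCP asks for $x$ with

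$$x\ge0,\quad F(x)\ge0,\quad x^\top F(x)=0.$$

**Definition 2.1.** *A function $G:R^n_+\to R^n$ is a uniform P-function with constant $c>0$ if*

$$\sum_{i=1}^n\big((x_i-y_i)(G_i(x)-G_i(y))\big)_+\ge c\|x-y\|^2,\qquad x,y\in R^n_+. \tag{2.1}$$

The usual definition has the largest term in place of the sum. Both describe the same class, and every constant valid for the usual definition is valid in (2.1). For the identity, (2.1) holds with $c=1$, while the usual constant is $1/n$.

From now on $F$ satisfies (2.1). Passing to the limit at interior points and using continuity of $F'$ gives

$$\sum_{i=1}^n\big(v_i(F'(x)v)_i\big)_+\ge c\|v\|^2,\qquad x\in R^n_+,\ v\in R^n.$$

Hence every linearization of $F$ satisfies (2.1) with the same $c$. Also, the diagonal entries of $F'(x)$ lie in $[c,\|F'(x)\|]$.

**Lemma 2.1.** [11] *Let $G$ be a continuous uniform P-function on $R^n_+$. For all $\mu\in R^n_+$ and $u\in R^n$ there are unique $z,w\in R^n_+$ with $G(z)-w=u$ and $z_iw_i=\mu_i$, $i=1,\dots,n$.*

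In particular, the NCP has a unique solution $x^*$. For $\alpha>0$, $z\in R^n_+$ and $y\in R^n$, define $\psi_\alpha(z,y)\ge0$ by

$$\psi_\alpha(z,y)^2=\min_{w\ge0}\{2\alpha z^\top w+\|y-w\|^2\}=\|y\|^2-\|(y-\alpha z)_+\|^2. \tag{2.2}$$

The minimum is attained at $w=(y-\alpha z)_+$. The function $\psi_\alpha(z,F(z))^2/(2\alpha)$ is the regularized gap function of [8].

**Lemma 2.2.** *The value $\psi_\alpha(z,y)$ is nondecreasing in $\alpha$. It vanishes if and only if $y\ge0$ and $z^\top y=0$. Moreover, $|\psi_\alpha(z,y)-\psi_\alpha(z,y')|\le\|y-y'\|$.*

*Proof.* The first two claims follow from the minimum in (2.2). For the third, $\psi_\alpha(z,\cdot)$ is the minimum over $w\ge0$ of the 1-Lipschitz functions $y\mapsto\|(\sqrt{2\alpha z^\top w},\,y-w)\|$. □

**Lemma 2.3.** *Let $G$ be continuous and satisfy (2.1), and put $\gamma=\min\{\alpha,c\}$. For every $z\in R^n_+$ and $a\in[0,1]$ there is $z'\in R^n_+$ such that*

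$$\psi_\alpha(z',G(z'))\le(1-a)\psi_\alpha(z,G(z)),\qquad \gamma\|z'-z\|\le a\,\psi_\alpha(z,G(z)).$$

*Proof.* Let $w=(G(z)-\alpha z)_+$ and $u=G(z)-w$, so that $\psi_\alpha(z,G(z))^2=2\alpha z^\top w+\|u\|^2$. Lemma 2.1 provides $z',w'\ge0$ with

$$z_i'w_i'=(1-a)^2z_iw_i,\qquad G(z')-w'=(1-a)u.$$

Using $w'$ in (2.2) gives the first inequality.

Put $d=z'-z$. Since $z_i'w_i+z_iw_i'\ge2\sqrt{z_i'w_i'z_iw_i}$, we have

$$d_i(w_i'-w_i)\le\big(\sqrt{z_i'w_i'}-\sqrt{z_iw_i}\big)^2=a^2z_iw_i.$$

Thus $d_i(G_i(z')-G_i(z))\le a^2z_iw_i+a|d_i||u_i|$. The right side is nonnegative, so (2.1) yields

$$\gamma\|d\|^2\le a^2z^\top w+a\|d\|\|u\|.$$

Multiply by $2\gamma$ and use $2\gamma a\|d\|\|u\|\le\gamma^2\|d\|^2+a^2\|u\|^2$. This gives $\gamma^2\|d\|^2\le a^2(2\gamma z^\top w+\|u\|^2)$, and the second inequality follows from $\gamma\le\alpha$. □

Taking $G=F$ and $a=1$ gives the error bound

$$\min\{\alpha,c\}\,\|z-x^*\|\le\psi_\alpha(z,F(z)),\qquad z\in R^n_+. \tag{2.3}$$

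We also need the accelerated projected gradient method.

**Lemma 2.4.** [3], [2, Theorem 10.34] *Let $g:R^n\to R$ be convex with $\Lambda$-Lipschitz gradient, and let $\bar z$ minimize $g$ on $R^n_+$. Starting from $u^0=v^0\in R^n_+$ and $\omega_0=1$, set*

$$u^{l+1}=\big(v^l-\Lambda^{-1}\nabla g(v^l)\big)_+,\quad \omega_{l+1}=\frac{1+\sqrt{1+4\omega_l^2}}2,\quad v^{l+1}=u^{l+1}+\frac{\omega_l-1}{\omega_{l+1}}(u^{l+1}-u^l). \tag{2.4}$$

*Then $g(u^N)-g(\bar z)\le2\Lambda\|u^0-\bar z\|^2/(N+1)^2$ for $N\ge1$.*

## 3. The algorithm and convergence results

In iteration $k$ we write $M_k=F'(x^k)$ and $y_k(z)=F(x^k)+M_k(z-x^k)$. With the current value of $\alpha$, the true and the model residual are

$$\beta(z)=\psi_\alpha(z,F(z)),\qquad m(z)=\psi_\alpha(z,y_k(z)).$$

The model residual is reduced by proximal steps. At an inner iterate $z^j$ we use

$$g_j(z)=\|y_k(z)\|^2-\|(y_k(z)-\alpha z)_+\|^2+\alpha\lambda_j\|z-z^j\|^2,\qquad z\in R^n,$$

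which equals $m(z)^2+\alpha\lambda_j\|z-z^j\|^2$ on $R^n_+$. Its gradient is

$$\nabla g_j(z)=2\alpha(y_k(z)-\alpha z)_++2M_k^\top\min\{\alpha z,y_k(z)\}+2\alpha\lambda_j(z-z^j). \tag{3.1}$$

**Algorithm GIN: Gap-based Inexact Newton Method**

**S0:** Choose $x^0\in R^n_+$, $\varepsilon\ge0$, $t_0\in(0,1)$ and $0<p_1<p_2<p_3<1$ with $p_1<1/2$. Set $\alpha=\partial F_1(x^0)/\partial x_1$, $\nu=0$ and $k=0$.

**S1:** Set $\beta_k=\beta(x^k)$. If $\beta_k\le\varepsilon$, STOP with $x^k$. Choose $L_k\ge\|M_k\|$ and $\rho_k\in[0,L_k]$ such that $v^\top M_kv\ge-\rho_k\|v\|^2$ for all $v$. Set $j=0$, $z^0=x^k$, $b_0=\beta_k$.

**S2:** Set

$$\lambda_j=2\alpha+4\rho_k+\frac{\nu b_j}{\alpha},\qquad \zeta_j=\frac{\alpha}{3\lambda_j},\qquad b_{j+1}=(1-\zeta_j)^{1/4}b_j,$$

$$\Lambda_j=2L_k^2+2\alpha\lambda_j,\qquad N_j=\Big\lceil4\sqrt{1+L_k^2/(\alpha\lambda_j)}\Big\rceil.$$

Apply $N_j$ steps of (2.4) to $g_j$, with $\Lambda=\Lambda_j$ and $u^0=z^j$. Call the result $\hat z$ and set $z^{j+1}=(\hat z-\Lambda_j^{-1}\nabla g_j(\hat z))_+$.

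**S3:** Test

$$g_j(z^{j+1})\le(1-\zeta_j)m(z^j)^2. \tag{3.2}$$

If this fails, set $x^{k+1}=z^j$ and $t_{k+1}=t_k$, halve $\alpha$, and go to S7.

**S4:** If $\beta(z^{j+1})\le\varepsilon$, STOP with $z^{j+1}$. Otherwise test

$$\beta(z^{j+1})\le b_{j+1}. \tag{3.3}$$

(a) If this fails and $j=0$, set $\nu=2\alpha\lambda_0/\beta_k$, $x^{k+1}=x^k$, $t_{k+1}=t_k$, and go to S7.

(b) If this fails and $j\ge1$, let $x^{k+1}$ be whichever of $z^j,z^{j+1}$ has the smaller value of $\beta$, and go to S6.

**S5:** If $m(z^{j+1})\le t_k\beta_k$, set $x^{k+1}=z^{j+1}$ and go to S6. Otherwise increase $j$ by one and go to S2.

**S6:** Set

$$r_k=\frac{\beta_k-\beta(x^{k+1})}{\beta_k-m(x^{k+1})},\qquad t_{k+1}=\begin{cases}1-2p_1,&r_k<p_1,\\ t_k,&p_1\le r_k<p_2,\\ 0.8t_k,&p_2\le r_k<p_3,\\ 0.5t_k,&p_3\le r_k.\end{cases} \tag{3.4}$$

**S7:** Increase $k$ by one and go to S1.

Step S5 is the forcing condition, and (3.4) is the rule of [1]. Test (3.2) adapts $\alpha$ to the unknown constant $c$. Test (3.3) ends the inner iteration when the true residual no longer follows the model.

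We assume that $\{L_k\}$ is bounded whenever $\{x^k\}$ is. For instance, $L_k$ and $\rho_k$ may both be the Frobenius norm of $M_k$. One execution of S2 is called an *inner step*. It is *successful* if it passes (3.2) and (3.3) and the algorithm does not stop. Note that $\zeta_j\le1/6$, so $0.95b_j<b_{j+1}<b_j$.

Except in Theorem 3.2, the results below also hold if (3.4) is replaced by any other choice of $t_k\in(0,1)$. Put

$$\Omega=\{x\in R^n_+:\|x-x^*\|\le6\beta_0/c\}.$$

**Lemma 3.1.** *The following statements hold.*

*(i) Always $g_j(\hat z)\le m(z^j)^2$. Test (3.2) can fail only if $\alpha>c$. Hence $\alpha>c/2$ throughout, and $\alpha$ changes finitely often.*

*(ii) If $z=z^{j+1}$ passes (3.2), then*

$$\frac{m(z)}{\beta_k}\le\Big(\frac{b_{j+1}}{\beta_k}\Big)^2,\qquad \|z-x^k\|\le\frac2\alpha(\beta_k-m(z)). \tag{3.5}$$

*(iii) Each iteration has finitely many inner steps. If $J$ of them are successful and $x^{k+1}$ is produced, then $\beta_{k+1}\le b_J\le\beta_k$. All $x^k$ and all points passing (3.2) lie in $\Omega$.*

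*Proof.* (i) We use the identity

$$\|y\|^2-\|(y-\alpha z)_+\|^2=2\alpha z^\top y-\alpha^2\|z\|^2+\|(\alpha z-y)_+\|^2.$$

With $y=y_k(z)$, the last term is convex in $z$. The remaining part of $g_j$ is a quadratic function whose quadratic form satisfies

$$2\alpha v^\top M_kv-\alpha^2\|v\|^2+\alpha\lambda_j\|v\|^2\ge\alpha(\lambda_j-2\rho_k-\alpha)\|v\|^2\ge\tfrac12\alpha\lambda_j\|v\|^2.$$

So $g_j$ is strongly convex with modulus $\alpha\lambda_j$. By its definition, $g_j$ is also a quadratic with Hessian at most $\Lambda_jI$ minus a convex function. Therefore $\nabla g_j$ is $\Lambda_j$-Lipschitz.

Let $\bar z$ minimize $g_j$ on $R^n_+$ and put $\bar g=g_j(\bar z)$. Strong convexity gives $\|z^j-\bar z\|^2\le2(g_j(z^j)-\bar g)/(\alpha\lambda_j)$. Since $(N_j+1)^2\ge8\Lambda_j/(\alpha\lambda_j)$, Lemma 2.4 gives $g_j(\hat z)-\bar g\le\frac12(g_j(z^j)-\bar g)$. The last projected gradient step does not increase $g_j$, so

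$$g_j(z^{j+1})\le g_j(\hat z)\le\tfrac12\big(m(z^j)^2+\bar g\big)\le m(z^j)^2.$$

Suppose that $\alpha\le c$. Lemma 2.3 with $G=y_k$, $z=z^j$ and $a=\alpha/(\alpha+\lambda_j)$ yields

$$\bar g\le\Big((1-a)^2+\frac{\lambda_j}\alpha a^2\Big)m(z^j)^2=\frac{\lambda_j}{\alpha+\lambda_j}m(z^j)^2.$$

As $2(\alpha+\lambda_j)\le3\lambda_j$, (3.2) follows. The initial value of $\alpha$ is at least $c$, which proves the remaining claims of (i).

(ii) Write $m_l=m(z^l)$, so that $m_0=\beta_k$. For $l\le j$ we have $m_l>0$, and (3.2) gives $m_{l+1}\le(1-\zeta_l)^{1/2}m_l$. This proves the first inequality. Furthermore,

$$2m_l(m_l-m_{l+1})\ge m_l^2-m_{l+1}^2\ge\zeta_lm_l^2+\alpha\lambda_l\|z^{l+1}-z^l\|^2\ge\frac{2\alpha}{\sqrt3}m_l\|z^{l+1}-z^l\|.$$

Dividing by $m_l$ and summing over $l$ proves the second.

(iii) Within an iteration $\zeta_j\ge\zeta_0$, so $m(z^j)$ decreases geometrically. The loop therefore ends in S5 unless it ends earlier. In every case $\beta(x^{k+1})\le\beta(z^J)\le b_J$, and halving $\alpha$ cannot increase $\beta$. Finally, (2.3) gives $\|x^k-x^*\|\le2\beta_0/c$, and (3.5) gives $\|z-x^k\|\le4\beta_0/c$. □

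Let $\varpi(s)$ be the maximum of $\|F'(x)-F'(y)\|$ over $x,y\in\Omega$ with $\|x-y\|\le s$. Since $\Omega$ is compact, $\varpi(s)\to0$ as $s\to0$.

**Lemma 3.2.** *Let $z=z^{j+1}$ pass (3.2), and put $\delta=2\varpi(\|z-x^k\|)/\alpha$. Then*

$$|\beta(z)-m(z)|\le\delta(\beta_k-m(z)). \tag{3.6}$$

*If $z$ fails (3.3), then $b_{j+1}<2\delta\beta_k$.*

*Proof.* By Lemma 2.2 and convexity of $\Omega$,

$$|\beta(z)-m(z)|\le\|F(z)-y_k(z)\|\le\varpi(\|z-x^k\|)\|z-x^k\|.$$

Now (3.5) gives (3.6).

Let $\sigma=b_{j+1}/\beta_k<1$. The last claim is clear if $\delta\ge1$. If $\delta<1$, failure of (3.3), together with (3.5) and (3.6), gives $\sigma<\sigma^2+\delta(1-\sigma^2)$. Hence $\sigma<\delta(1+\sigma)\le2\delta$. □

**Lemma 3.3.** *Step S4(a) is executed finitely often. If $F'$ is $K$-Lipschitz on $\Omega$ and $h=K\beta_0/c^2$, then it is executed at most $4\sqrt h$ times, and always $\nu\le2K$.*

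*Proof.* Each execution replaces $\nu$ by a number at least $2\nu+4\alpha^2/\beta_k$. So after the $i$th execution,

$$\nu\ge2^{i-1}c^2/\beta_0. \tag{3.7}$$

Suppose that S4(a) is reached with $\nu>0$. By (3.2), $\|z^1-x^k\|^2\le\beta_k^2/(\alpha\lambda_0)\le\beta_0/\nu$. Since $b_1>0.95\beta_k$, Lemma 3.2 gives $\delta>0.4$, and so $\varpi(\sqrt{\beta_0/\nu})>c/10$. This is impossible for large $\nu$, which proves the first claim.

In the Lipschitz case let $z^1$ pass (3.2), and put $B=(1-\zeta_0)^{1/2}\beta_k$. Then

$$B-m(z^1)\ge\frac{B^2-m(z^1)^2}{2\beta_k}\ge\frac{\alpha\lambda_0}{2\beta_k}\|z^1-x^k\|^2.$$

If $\alpha\lambda_0\ge K\beta_k$, it follows that

$$\beta(z^1)\le m(z^1)+\tfrac K2\|z^1-x^k\|^2\le B\le b_1.$$

Thus S4(a) requires $\alpha\lambda_0<K\beta_k$, and the new $\nu$ is less than $2K$. By (3.7), an $i$th execution requires $2^i<4h$. Hence $i<\log_2(4h)\le4\sqrt h$. □

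We can now prove global convergence.

**Theorem 3.1.** *Let $F$ be a continuously differentiable uniform P-function and let $\varepsilon=0$. For every $x^0\in R^n_+$, Algorithm GIN either stops at $x^*$ or generates a sequence with $\beta_k\to0$ and $x^k\to x^*$.*

*Proof.* A point with zero residual equals $x^*$. Suppose that the algorithm does not stop. By Lemmas 3.1 and 3.3, $\alpha$ and $\nu$ are eventually constant, and from then on the first inner step of every iteration is successful. The iterates lie in $\Omega$, so the numbers $\rho_k$ and $\lambda_0$ are bounded. Hence $\beta_{k+1}\le(1-\zeta_0)^{1/4}\beta_k$ with $\zeta_0$ bounded away from zero. Now apply (2.3). □

The next theorem establishes for Algorithm GIN the conclusion of [20, Theorem 3.3]. It allows $x^*$ to be degenerate.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let the sequence $\{x^k\}$ be infinite and let the forcing terms be given by (3.4). Then $r_k\to1$, $t_{k+1}=t_k/2$ for all large $k$, and $x^k\to x^*$ q-superlinearly.*

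*If $F'$ is also Lipschitz on $\Omega$, then $\|x^k-x^*\|\le A^k2^{-k^2/2}$ for some $A$ and all $k\ge1$. In this case, forcing terms $t_k=O(\beta_k)$ in place of (3.4) give q-quadratic convergence.*

*Proof.* Take $k$ so large that $\alpha$ and $\nu$ no longer change and

$$\delta_k:=\frac2\alpha\varpi\Big(\frac{2\beta_k}\alpha\Big)\le1.$$

We have $\delta_k\to0$, and by (3.5) this number bounds every $\delta$ of Lemma 3.2 in iteration $k$.

If the iteration ends in S5, then (3.6) gives $\beta_{k+1}\le(t_k+\delta_k)\beta_k$. If it ends in S4(b), then Lemma 3.2 and (3.5) give $m(z^{j+1})\le4\delta_k^2\beta_k$, so $\beta_{k+1}\le\beta(z^{j+1})\le5\delta_k\beta_k$. In both cases

$$\beta_{k+1}\le(t_k+5\delta_k)\beta_k. \tag{3.8}$$

Also $|r_k-1|\le\delta_k$ by (3.6). So (3.4) eventually halves $t_k$ in every iteration, and $\beta_{k+1}/\beta_k\to0$.

To pass from residuals to errors, let $I=\{i:F_i(x^*)>0\}$. We claim that $x_i^k=0$ for $i\in I$ and large $k$. For large $k$ we have $x^{k+1}=(\hat z-\Lambda_l^{-1}\nabla g_l(\hat z))_+$ for some inner step $l$. By Lemma 3.1,

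$$\alpha\lambda_l\|\hat z-z^l\|^2\le\beta_k^2,\qquad \|z^l-x^k\|\le2\beta_k/\alpha.$$

Thus $z^l$ and $\hat z$ tend to $x^*$ as $k\to\infty$. The numbers $\lambda_l$ and $\Lambda_l$ are bounded, so (3.1) gives $\nabla g_l(\hat z)\to2\alpha F(x^*)$. Since $x_i^*=0$ for $i\in I$, the projection eventually sets these components to zero. This proves the claim.

In (2.2), now choose $w_i=F_i(x^k)$ for $i\in I$ and $w_i=0$ otherwise. Together with (2.3), this gives for large $k$

$$\frac c2\|x^k-x^*\|\le\beta_k\le\|F(x^k)-F(x^*)\|=O(\|x^k-x^*\|). \tag{3.9}$$

Hence the convergence of $\{x^k\}$ is q-superlinear.

If $F'$ is Lipschitz on $\Omega$, then $\delta_k=O(\beta_k)$. Both $t_k$ and $\beta_k$ are $O(2^{-k})$, so (3.8) gives $\beta_{k+1}=O(2^{-k}\beta_k)$. Multiplying these estimates gives the stated rate. The proofs of (3.8) and (3.9) did not use (3.4), so they also give the last claim. □

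Our main result bounds the total work. By *work* we mean the number of evaluations of $F$ plus the number of products of $M_k$ or $M_k^\top$ with a vector. The bounds $L_k$ and $\rho_k$ are regarded as given. Apart from these operations, the algorithm uses $O(n)$ storage and $O(n)$ arithmetic operations per unit of work.

**Theorem 3.3.** *Let $F$ satisfy (2.1) and let $F'$ be $K$-Lipschitz on $\Omega$. Suppose that $L_k\le L$ and $\rho_k\le\rho\le L$ for all $k$. Put $\kappa=L/c$ and $h=K\beta_0/c^2$, and let $0<\varepsilon<\beta_0$. Then Algorithm GIN stops at a point $x\ge0$ with $\|x-x^*\|\le2\varepsilon/c$, and its work is at most*

$$C\Big(\kappa\sqrt{1+\rho/c}\,\log\frac{2\beta_0}\varepsilon+\kappa\sqrt h+h\Big),$$

*where $C$ is an absolute constant. In particular, for a linear complementarity problem with a P-matrix the work is $O(\kappa^{3/2}\log(2\beta_0/\varepsilon))$.*

*Proof.* The error estimate follows from (2.3). Below, $C$ denotes absolute constants. Note that $\alpha\le L$ and $\kappa\ge1$.

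Put $\ell_j=\lambda_j/\alpha$. By Lemmas 3.1 and 3.3,

$$2\le\ell_j\le\chi(b_j),\qquad \chi(b):=2+\frac{8\rho}c+\frac{8Kb}{c^2}.$$

An inner step and its tests need $N_j+1$ gradients, one further product and one value of $F$. Their work is at most

$$2N_j+4\le14+\frac{8L}{\alpha\sqrt{\ell_j}}\le14+\frac{16\kappa}{\sqrt{\ell_j}}=:W_j. \tag{3.10}$$

*Successful steps.* We have $\log(b_j/b_{j+1})\ge\zeta_j/4=1/(12\ell_j)$. Moreover, $\chi(b_j)\le2\chi(b)$ for $b\in[b_{j+1},b_j]$. Therefore

$$W_j\le C\big(\ell_j+\kappa\sqrt{\ell_j}\big)\log\frac{b_j}{b_{j+1}}\le C\int_{b_{j+1}}^{b_j}\big(\chi(b)+\kappa\sqrt{\chi(b)}\big)\frac{db}b.$$

By Lemma 3.1(iii), the intervals $(b_{j+1},b_j]$ of all successful steps of all iterations are disjoint. Every inner step starts with $b_j\ge\beta(z^j)>\varepsilon$, so these intervals lie in $(\varepsilon/2,\beta_0]$. The sum of $W_j$ over the successful steps is thus at most

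$$C\int_{\varepsilon/2}^{\beta_0}\big(\chi(b)+\kappa\sqrt{\chi(b)}\big)\frac{db}b\le C\Big[\Big(1+\frac\rho c+\kappa\sqrt{1+\frac\rho c}\Big)\log\frac{2\beta_0}\varepsilon+h+\kappa\sqrt h\Big].$$

Since $\rho\le L$, we have $1+\rho/c\le2\kappa\sqrt{1+\rho/c}$. So this sum has the required form.

*Other steps.* Each remaining inner step is of one of four kinds.

- It fails a test and has $j\ge1$. Then it follows a successful step of the same iteration. Since $\ell_j\ge\ell_{j-1}/2$, we have $W_j\le2W_{j-1}$. These steps cost at most twice the sum above.
- It fails (3.2) and has $j=0$. By (3.10) it costs at most $22L/\alpha$. The corresponding values of $\alpha$ exceed $c$ and decrease by a factor of at least two, so these steps cost at most $44\kappa$ in total.
- It leads to S4(a). By Lemma 3.3 there are at most $4\sqrt h$ such steps, and each costs at most $30\kappa$.
- It stops the algorithm. This single step costs at most $30\kappa$.

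Initialization costs two more units. Adding these contributions and using $\log(2\beta_0/\varepsilon)\ge\log2$ proves the bound. In particular, the algorithm stops. □

Regularization extends the work bound to affine problems without the uniform P-property. Recall from [10] that $M$ is a $P_*(\tau)$-matrix, $\tau\ge0$, if

$$(1+4\tau)\sum_i\big(v_i(Mv)_i\big)_+\ge\sum_i\big(-v_i(Mv)_i\big)_+,\qquad v\in R^n.$$

**Corollary 3.1.** *Let $G(x)=Mx+q$, where $M$ is a $P_*(\tau)$-matrix with $\|M\|\le L$. Suppose that the complementarity problem for $G$ has a solution $\bar x$ with $\|\bar x\|\le R$, and that $L,R,\tau$ are known. Let $0<\epsilon<LR$ and $T=(1+\tau)^2LR/\epsilon$. Then a point $x\ge0$ with $\|\min\{Lx,G(x)\}\|\le\epsilon$ can be found with $O(T^{3/2}\log(2T))$ products with $M$ and $M^\top$.*

*Proof.* Put $\theta=\epsilon/((4+8\tau)R)$ and $F(x)=G(x)+\theta x$. Given $v$, let $a_i=1$ if $v_i(Mv)_i\ge0$, and $a_i=1/(1+4\tau)$ otherwise. Then

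$$\sum_i\big(v_i(Mv)_i+\theta v_i^2\big)_+\ge\sum_ia_i\big(v_i(Mv)_i+\theta v_i^2\big)\ge\frac{\theta}{1+4\tau}\|v\|^2.$$

So $F$ satisfies (2.1) with $c=\theta/(1+4\tau)$, and $(L+\theta)/c=O(T)$.

Let $x^*$ solve the NCP for $F$. Choosing $w=G(\bar x)$ in (2.2) gives $\psi_c(\bar x,F(\bar x))\le\theta R$. By (2.3), $\|x^*\|\le(2+4\tau)R$, and hence

$$\|\min\{Lx^*,G(x^*)\}\|\le\theta\|x^*\|\le\epsilon/2.$$

Run Algorithm GIN on $F$ with $x^0=0$, $L_k=\rho_k=L+\theta$ and $\varepsilon=c\epsilon/(8L)$. Its output is within $\epsilon/(4L)$ of $x^*$. This suffices, because $x\mapsto\min\{Lx,G(x)\}$ is $2L$-Lipschitz.

Finally, $G(\bar x)\ge0$ gives $\beta_0=\|(-q)_+\|\le LR$, so $\beta_0/\varepsilon=O(T^2)$. Either the algorithm stops at once, or Theorem 3.3 applies with $h=0$. □

## 4. Examples

The first example shows that the linear model of [20] does not support the rule (3.4) at degenerate solutions.

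**Example 4.1.** In this example the symbols and step numbers are those of Algorithm JSIN in [20]. Let $n=1$ and $F(x)=x$, so that

$$\Phi(x)=\sqrt2|x|-2x,\qquad \Phi_\mu(x)=\sqrt{2x^2+2\mu}-2x.$$

The solution is $x^*=0$, and $\partial_C\Phi(0)=[-2-\sqrt2,-2+\sqrt2]$. Thus the hypotheses of [20, Theorem 3.3] hold. Take $x^0=1$, $\varepsilon=0$, $t_0=0.4$ and the parameter values from the experiments in [20]:

$$\sigma=10^{-4},\quad\alpha=0.1,\quad\bar\xi=0.5,\quad\theta=0.8,\quad(p_1,p_2,p_3)=(0.1,0.4,0.7).$$

We show by induction that the steps $s^k=-\frac76x^k$ are admissible and are taken in full.

Step S4 of JSIN keeps $2\mu_k\le(0.05\beta_k)^2$ and $\beta_k\le2|\Phi(x^k)|$. Hence $2\mu_k\le0.01\,\Phi(x^k)^2$. Inserting this into $\Phi_\mu'(x)=2x/\sqrt{2x^2+2\mu}-2$ gives

$$0.98\le x^k\Phi'_{\mu_k}(x^k)/\Phi(x^k)\le1.02.$$

So $|\Phi(x^k)+\Phi_{\mu_k}'(x^k)s^k|\le0.2|\Phi(x^k)|$, and $s^k$ is admissible whenever $t_k\ge0.4$. Furthermore,

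$$\frac{|\Phi(x^k+s^k)|}{|\Phi(x^k)|}=\begin{cases}(3+2\sqrt2)/6=0.971\ldots,&x^k>0,\\ (3-2\sqrt2)/6=0.028\ldots,&x^k<0.\end{cases}$$

In the first case $r_k<0.04<p_1$, and in the second $r_k>0.97>p_3$. Therefore $t_k$ alternates between $0.4$ and $0.8$.

Both quotients are below $q=1-\sigma(1-\theta)$. Since $|\Phi_\mu-\Phi|\le\sqrt{2\mu}$,

$$|\Phi_{\mu_k}(x^k+s^k)|\le q|\Phi_{\mu_k}(x^k)|+(1+q)\sqrt{2\mu_k}.$$

Squaring and halving gives the line search inequality for the full step, with exactly the $\eta_k$ of [20, Theorem 3.3]. These $\eta_k$ are $O((x^k)^2)$ and hence summable.

Thus $x^k=(-1/6)^k$, and the convergence is only linear. The example uses the freedom that the theorem leaves in the linear residual. The step of the proof in [20] that fails is its estimate (3.18), because every $s^k$ crosses the kink of $\Phi$.

The second example is a chain construction of the standard type (see Nemirovsky [15], Nesterov [16]).

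**Example 4.2.** Let $L>c>0$ and $\kappa=L/c$. Let $M$ be lower bidiagonal, with diagonal entries $(L+c)/2$ and subdiagonal entries $-(L-c)/2$. Put $F(x)=Mx-\frac{L+c}2e_1$. Then $\|M\|\le L$ and $v^\top Mv\ge c\|v\|^2$, so Theorem 3.3 applies with $\rho=h=0$. The solution is

$$x_i^*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{i-1}.$$

Consider a method that starts from the vectors $0$ and $e_1$. Besides evaluating $F$ and multiplying by $M$ or $M^\top$, it may use any operation that leaves a coordinate zero when it is zero in all operands. Algorithm GIN with $x^0=0$ is such a method.

After work $W$, all its vectors vanish beyond coordinate $W+1$. If $n\ge W+2$, its error is therefore at least $((\kappa-1)/(\kappa+1))^{W+1}$. An error of at most $2\varepsilon/c$ then requires

$$W+1\ge\frac{\kappa-1}2\log\frac c{2\varepsilon}.$$

For this class of methods, the factor of the logarithm in Theorem 3.3 is therefore optimal up to a constant among dimension-free bounds when $\rho=O(c)$ and $\kappa\ge2$. For general uniform P-functions, the best exponent of $\kappa$ lies between $1$ and $3/2$, and we have not determined it. The results are theoretical, and no numerical comparison with [20] has been made.

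## References

[1] An, H.B., Mo, Z.Y., Liu, X.P., A choice of forcing terms in inexact Newton method. Journal of Computational and Applied Mathematics, 200 (2007), 47-60.

[2] Beck, A., First-Order Methods in Optimization. Philadelphia: SIAM, 2017.

[3] Beck, A., Teboulle, M., A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2 (2009), 183-202.

[4] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., Accelerated methods for nonconvex optimization. SIAM Journal on Optimization, 28 (2018), 1751-1772.

[5] Chen, X., Qi, L., Sun, D., Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Mathematics of Computation, 67 (1998), 519-540.

[6] Drusvyatskiy, D., Paquette, C., Efficiency of minimizing compositions of convex functions and smooth maps. Mathematical Programming, 178 (2019), 503-558.

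[7] Fatkhullin, I., He, N., Hu, Y., Stochastic optimization under hidden convexity. arXiv:2401.00108.

[8] Fukushima, M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Mathematical Programming, 53 (1992), 99-110.

[9] Kanzow, C., Pieper, H., Jacobian smoothing methods for nonlinear complementarity problems. SIAM Journal on Optimization, 9 (1999), 342-373.

[10] Kojima, M., Megiddo, N., Noma, T., Yoshise, A., A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Berlin: Springer, 1991.

[11] Kojima, M., Mizuno, S., Noma, T., A new continuation method for complementarity problems with uniform P-functions. Mathematical Programming, 43 (1989), 107-113.

[12] Krejić, N., Rapajić, S., Globally convergent Jacobian smoothing inexact Newton methods for NCP. Computational Optimization and Applications, 41 (2008), 243-261.

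[13] Ma, H., Végh, L.A., Vladu, A., Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[14] Marumo, N., Okuno, T., Takeda, A., Accelerated-gradient-based generalized Levenberg-Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016.

[15] Nemirovsky, A.S., Information-based complexity of linear operator equations. Journal of Complexity, 8 (1992), 153-175.

[16] Nesterov, Y., Introductory Lectures on Convex Optimization. Boston: Kluwer, 2004.

[17] Nesterov, Y., Polyak, B.T., Cubic regularization of Newton method and its global performance. Mathematical Programming, 108 (2006), 177-205.

[18] Nesterov, Y., Scrimali, L., Solving strongly monotone variational and quasi-variational inequalities. Discrete and Continuous Dynamical Systems, 31 (2011), 1383-1396.

[19] Pang, J.S., Inexact Newton methods for the nonlinear complementarity problem. Mathematical Programming, 36 (1986), 54-71.

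[20] Rapajić, S., Jacobian smoothing inexact Newton method for NCP with a special choice of forcing parameters. Novi Sad J. Math., 40(2) (2010), 47-60.

[21] Taji, K., Fukushima, M., Ibaraki, T., A globally convergent Newton method for solving strongly monotone variational inequalities. Mathematical Programming, 58 (1993), 369-383.

[22] Ueda, K., Yamashita, N., Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem. Journal of Optimization Theory and Applications, 152 (2012), 450-467.
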